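\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Alg}{\mathsf A}
\newcommand{\Reg}{\mathfrak R_{K,\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Worst-Case Bayesian CVaR of Regret in Time-Homogeneous Episodic MDPs Follows the Sharp Pinsker Curve}
\author{Claude}
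\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to first order, the worst-case Bayesian conditional value-at-risk (CVaR) at level $\alpha$ of the regret over $K$ episodes of a time-homogeneous Markov decision process with $S$ states, $A$ actions and horizon $H$. It equals
$HK\varphi\bigl(S(A-1)K^{-1}\log\frac1{1-\alpha}\bigr)$,
where $\varphi(x)$ is the largest total variation distance compatible with KL divergence $x$. For large $S$ and $H/\log_A(SA)$ and small $1-\alpha$, the relative error is small for all $K$ simultaneously. The formula therefore describes the whole passage from linear to square-root regret, including the constant. The main tool is a decoupling inequality for finite-horizon occupancy measures, proved by locating the zeros of a determinant.
\end{abstract}

\begin{IEEEkeywords}
Bayesian regret, conditional value-at-risk, episodic reinforcement learning, large deviations, Pinsker's inequality
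\end{IEEEkeywords}

\section{Introduction}

A learner with small average regret can still do badly on rare runs. The CVaR at level $\alpha$ is the mean regret over the worst runs of total probability $1-\alpha$. As $\alpha$ approaches one, it rises from order $\sqrt K$ to order $K$. This paper computes how it rises.

The quantity of interest was introduced by Bongole, Zamani, Oechtering and Skoglund \cite{source}. For the class $\cM$ of time-homogeneous episodic Markov decision processes (MDPs), it is
\begin{equation}
 \Reg:=\sup_{\mu}\inf_{\Alg}\CVaR_\alpha^{\bP_{\mu,\Alg}}(R_K),
 \label{eq:value}
\end{equation}
where $\mu$ is a prior on $\cM$, $\Alg$ is an algorithm and $R_K$ is the cumulative pseudo-regret. Write $\Lambda:=\log\frac1{1-\alpha}$. The upper bound of \cite{source} has leading term $\widetilde O(H\sqrt{SAK}\,\Lambda)$, and its lower bound is $\Omega(H\min\{K,\sqrt{AK\Lambda}\})$. The dependence on both $\Lambda$ and $S$ is left open there.

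We show that the answer is governed by
\begin{equation}
 D:=S(A-1)+1,\qquad
 \varphi(x):=\max\{p'-p:\ p,p'\in[0,1],\ \kl(p\Vert p')\le x\},
 \label{eq:phi}
\end{equation}
where $\kl$ is the binary KL divergence: $\Reg\approx HK\varphi(D\Lambda/K)$. For the lower bound, we hide one of about $D$ coins at the exits of a tree and optimize both its bias and that of the others. The upper bound is the harder half. It shows that, to first order, no choice of dynamics and rewards is worse than this tree.

\subsection{Contributions}

Theorem~\ref{thm:main} gives $\Reg=(1\pm\varepsilon)HK\varphi(D\Lambda/K)$ for every $A\ge2$ when $S$ and $H/\log_A(SA)$ are large. It holds for every $K\ge1$ if $\Lambda\ge(SAH)^3$. After polynomially many episodes it holds as soon as $\Lambda\gg\log^2(SAH)$, a threshold that does not grow with $K$. In the corresponding range, for every $S\ge3$, the theorem also identifies $\Reg$ up to universal constants as $H\min\{K,\sqrt{SAK\Lambda}\}$, which closes both gaps of \cite{source} there. These statements follow from three nonasymptotic bounds valid for all parameters. To our knowledge, neither the curve nor its square-root limit $H\sqrt{DK\Lambda/2}$ was known for this class.

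\subsection{Related work}

\paragraph{Regret bounds for episodic MDPs}
The upper bound of \cite{source} is derived from UCBVI \cite{azar}. Lee and Oh \cite{eqo,eqoplus} have sharper tail bounds. At confidence $1-\delta$, the leading term in \cite{eqo} is $O(H\sqrt{SAK\log(SAH/\delta)\log(HK)})$, which already gives the order $\sqrt\Lambda$ up to other logarithms. Its second term exceeds $HS^2A\log(1/\delta)$, so for large $S$ it is uninformative when $K\asymp SA\Lambda$, where the transition occurs. Zamir et al.\ \cite{zamir} remove the logarithms from the leading term of the expected regret in stage-dependent MDPs. None of these results identifies the leading constant. Tree-shaped hard instances are standard \cite{domingues}.

\paragraph{Information-theoretic methods}
The function $\varphi$ inverts Vajda's tight version of Pinsker's inequality \cite{vajda}, which was parametrized in \cite{fht}. Our algorithms follow the estimation-to-decisions scheme of Foster et al.\ \cite{foster}; see \cite{amortila} for its use with occupancy coverage. Comparing a trace with a rank in order to decouple is an idea of Russo and Van Roy \cite{russo}, and our argument with zeros is modeled on classical proofs of Bernstein's polynomial inequality \cite{debruijn}. The estimators borrow tempered posteriors \cite{zhang}, a maximally rewarding absorbing state \cite{rmax}, the removal of rare transitions \cite{qiao}, and an inverse-count bonus that is reduced at small counts \cite{eqo,eqoplus}.

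\paragraph{Tail criteria}
Lower bounds on regret quantiles appear in \cite{quantile}. Our converse sharpens the reverse-KL argument of \cite{source}. Optimizing the CVaR of the return within an episode, as in \cite{wang}, is a different problem.

\section{Episodic MDP Setup}

\subsection{Finite-horizon interaction}

Fix $S\ge3$, $A\ge2$ and $H\ge2$. An element of $\cM$ has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, a kernel $P$, an initial law $\rho$ and a reward function $r:\mathcal S\times\mathcal A\to[0,1]$. Neither $P$ nor $r$ depends on the stage. The learner is told $r$, $K$ and $\alpha$, but not $P$ or $\rho$. Before episode $k$ it chooses, possibly at random, a nonstationary Markov policy $\pi_k$, which it follows for $H$ stages from $S_{k,1}\sim\rho$. Let $V_h^\pi(s)$ be the expected reward of $\pi$ over stages $h,\dots,H$ from state $s$, and let $V_h^*:=\max_\pi V_h^\pi$.

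\subsection{Pseudo-regret and its conditional value-at-risk}

The pseudo-regret is
\[
 R_K:=\sum_{k=1}^K\bigl[V_1^*(S_{k,1})-V_1^{\pi_k}(S_{k,1})\bigr]\in[0,HK].
\]
Under $\bP_{\mu,\Alg}$, one MDP is drawn from $\mu$ and $\Alg$ is run on it. Following \cite{ru}, for $\alpha\in[0,1)$,
\begin{equation}
 \CVaR_\alpha(R_K):=\inf_{t\in\mathbb R}\bigl\{t+e^{\Lambda}\,\bE(R_K-t)_+\bigr\}.
 \label{eq:cvar}
\end{equation}
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants unless stated otherwise. Besides $D$, we use the number of exits and the depth of the hard tree,
\[
 D_0:=(S-2)(A-1)+1,\qquad d:=\lceil\log_AD_0\rceil\le\lceil\log_A(SA)\rceil .
\]

\section{Main Results}

\subsection{The risk curve}

For $C\ge1$, consider the condition
\begin{equation}
 \Lambda\ge(SAH)^3\qquad\text{or}\qquad
 \bigl[\,K\ge(SAH)^8\ \text{ and }\ \Lambda\ge C\log^2(SAH)\,\bigr].
 \label{eq:range}
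\end{equation}

\begin{theorem}[Worst-case Bayesian CVaR]
\label{thm:main}
(a) For every $\varepsilon>0$ there is $C$, depending only on $\varepsilon$, such that $S\ge C$, $H\ge Cd$ and \eqref{eq:range} imply
\[
 (1-\varepsilon)\,HK\,\varphi\Bigl(\frac{D\Lambda}{K}\Bigr)\le\Reg\le
 (1+\varepsilon)\,HK\,\varphi\Bigl(\frac{D\Lambda}{K}\Bigr).
\]
(b) For every $S\ge3$, if $H\ge2d$ and \eqref{eq:range} holds with $C=1$, then $\Reg\asymp H\min\{K,\sqrt{SAK\Lambda}\}$.
\end{theorem}

\subsection{Upper bounds from a decoupling inequality}

The first bound gives the entire curve. The second gives its square-root part at much milder risk levels. Both hold for all $K\ge1$ and $\alpha\in[0,1)$.

\begin{theorem}[Upper bound for deep tails]
\label{thm:deep}
Let $\eta\in(0,1/8]$ and $\Lambda':=\Lambda+3\eta^{-1}HS^2A\log^2(2SHK)$. Then
\[
 \Reg\le HK\,\varphi\Bigl(\frac{D\Lambda'}{(1-4\eta)K}\Bigr)+2H\sqrt{K\Lambda'}+\frac{H\Lambda'}{\eta}.
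\]
\end{theorem}

\begin{theorem}[Upper bound for moderate tails]
\label{thm:moderate}
There is a universal constant $c$ such that, for $\eta\in(0,1/8]$ and $\Gamma:=\Lambda+3\log(SAHK)$,
\[
 \Reg\le(1+c\eta)H\sqrt{\frac{DK\Lambda}{2}}+cH\sqrt{K\Lambda}
 +cH\sqrt{\frac{SAK}{\eta}}\log\frac{SAH}{\eta}
 +\frac{cH^4S^2A\,\Gamma\log(HK)}{\eta^3}.
\]
\end{theorem}

\begin{remark}[Upper-bound method]
Given an estimated kernel, Lemma~\ref{lem:design} supplies a mixture of policies whose regret is controlled by the reverse KL divergence that it collects, at the same exchange rate as among $D$ coins. It remains to build estimators whose total divergence in the CVaR tail is about $\Lambda$, with coefficient close to one. A tempered posterior does this in Theorem~\ref{thm:deep}. In Theorem~\ref{thm:moderate}, each state--action pair uses only its most recent block of samples.
\end{remark}

\subsection{Reverse-KL lower bound}

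The converse uses the family in Fig.~\ref{fig:tree}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Latex,
 st/.style={circle,draw,minimum size=6mm,inner sep=0pt},
 ex/.style={draw,minimum size=5mm,font=\scriptsize}]
 \node[st] (n0) at (0,0) {$0$};
 \node[st] (n1) at (1.6,0.65) {$1$};
 \node[st] (n2) at (1.6,-0.65) {$2$};
 \node[ex] (e1) at (3.3,0.98) {$p$};
 \node[ex] (e2) at (3.3,0.33) {$p'$};
 \node[ex] (e3) at (3.3,-0.33) {$p$};
 \node[ex] (e4) at (3.3,-0.98) {$p$};
 \draw[->] (n0)--(n1); \draw[->] (n0)--(n2);
 \draw[->] (n1)--(e1); \draw[->] (n1)--(e2);
 \draw[->] (n2)--(e3); \draw[->] (n2)--(e4);
\end{tikzpicture}
\caption{A hard MDP for $S=5$, $A=2$. Tree states pay $p$. Each box shows the probability that the exit leads to the absorbing state paying $1$; otherwise it leads to the absorbing state paying $0$.}
\label{fig:tree}
\end{figure}

\begin{theorem}[Lower bound]
\label{thm:lower}
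Let $\sigma:=1-D_0^{-1/2}$. For all $K\ge1$ and $\alpha\in[0,1)$,
\[
 \Reg\ge\sigma\,(H-d)_+K\,\varphi\Bigl(\frac{D_0(\sigma\Lambda-\log2)_+}{K}\Bigr).
\]
\end{theorem}

\begin{remark}[Lower-bound method]
When all exits are alike, an average exit is tried $K/D_0$ times. A better exit can imitate the others for that long with probability about $\exp(-K\kl(p\Vert p')/D_0)$. Equating this with $1-\alpha$ and maximizing $p'-p$ produces $\varphi$.
\end{remark}

\section{Discussion}

In the range of Theorem~\ref{thm:main}(a), the ratio $\Reg/(HK)$ depends to first order only on $x=D\Lambda/K$. As $x\to0$, $\varphi(x)\sim\sqrt{x/2}$, and so
\[
 \Reg\approx H\sqrt{\tfrac12S(A-1)K\log\tfrac1{1-\alpha}} .
\]
For $x$ of order one, the regret is linear and this Gaussian expression overestimates it. The least favorable coins are then biased; a fair reference coin, as in \cite{source}, cannot give more than $HK/2$. Inverting the curve gives an error exponent. For $\gamma\in(0,1)$ and large $K$, the value $\Reg$ reaches $\gamma HK$ at
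$\Lambda\approx K\varphi^{-1}(\gamma)/D$, and $\varphi^{-1}$ is Vajda's function. Neither algorithm uses the prior, so all four theorems remain true if the supremum and infimum in \eqref{eq:value} are exchanged.

Three cases are not settled. We do not obtain the exact constant for bounded $S$ or $H/d$. We do not obtain it for $\Lambda\lesssim\log^2(SAH)$, which includes expected regret. The bounds also need not match when both $K<(SAH)^8$ and $\Lambda<(SAH)^3$. These exponents are not optimized, and the last term of Theorem~\ref{thm:moderate} has a higher power of $H$ than its counterparts in \cite{source,eqo}. We make no claim of computational efficiency.

\section{Proofs}

\subsection{Tools for the upper bounds}

\subsubsection{The function $\varphi$}

Put $\psi(u):=\sup_{x\ge0}\{\varphi(x)-x/u\}$ for $u>0$, and $\psi(0):=0$.

\begin{lemma}[Properties of the curve]
\label{lem:phi}
(i) $\varphi$ is concave and nondecreasing, and
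\[
 \max\bigl\{1-e^{-x},\tfrac12\sqrt{1-e^{-2x}}\bigr\}\le\varphi(x)\le\sqrt{x/2}.
\]
(ii) $|\bE_Qf-\bE_Pf|\le\varphi(\KL(Q\Vert P))$ for all laws $Q,P$ and all $f$ with values in $[0,1]$.

(iii) $\psi$ is concave, nondecreasing and $\frac18$-Lipschitz, and
\begin{equation}
 \psi(u)=\max_{p'\in[0,1]}\Bigl\{p'+\frac1u\log(1-p'+p'e^{-u})\Bigr\},\qquad
 \varphi(x)=\inf_{u>0}\Bigl\{\psi(u)+\frac xu\Bigr\}.
 \label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
Concavity of $\varphi$ follows from joint convexity of $\kl$. The lower bounds come from $p=0$ and $p=\frac12$, and the upper bound is Pinsker's inequality. Part (ii) is data processing through a coin with bias $f$ or $1-f$.

The first formula in \eqref{eq:dual} follows from $\max_p\{-up-\kl(p\Vert p')\}=\log(1-p'+p'e^{-u})$. Its maximizer is $p'=(1-e^{-u})^{-1}-u^{-1}$. With $t=u/2$ and $\mathcal L(t):=\coth t-1/t$, substitution gives
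\[
 \psi(u)=\frac12\mathcal L(t)+\frac1{2t}\log\frac{\sinh t}{t}
 =\frac12\mathcal L(t)+\frac12\int_0^1\mathcal L(st)\,ds .
\]
We have $\mathcal L'=t^{-2}-\sinh^{-2}t\ge0$ and $\mathcal L''=2\cosh t/\sinh^3t-2/t^3\le0$. The latter holds because $\sinh t\cosh^{-1/3}t$ has derivative $\frac23\cosh^{2/3}t+\frac13\cosh^{-4/3}t\ge1$, so it is at least $t$. Thus $\psi$ is concave and nondecreasing, and $\mathcal L(t)\sim t/3$ gives $\psi'(0)=\frac18$.

For the second formula, let $x>0$. Since $\varphi(x)<1=\sup\varphi$, a supergradient of $\varphi$ at $x$ is positive, and we take it as $1/u$. For $x=0$, let $u\to0$.
\end{proof}

\subsubsection{Occupancies and decoupling}

We treat $\rho$ as an additional row of $P$. Let $\cI:=(\mathcal S\times\mathcal A)\cup\{o\}$ and $P_o:=\rho$. An episode starts at $I_0=o$ and makes $H$ transitions $S_{h+1}\sim P_{I_h}$, $0\le h<H$, where $I_h=(S_h,A_h)$ for $h\ge1$. The transition after stage $H$ is ignored. Let $\Pi$ be the finite set of deterministic Markov policies. Write $V_P^\pi$ and $V_P^*$ for the first-stage values averaged over the initial state.

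A \emph{subkernel} $Q$ has nonnegative rows $Q_i$, $i\in\cI$, with missing mass $\kappa_i:=1-\sum_sQ_i(s)\ge0$. The missing mass is sent to an absorbing state $\dagger$. Let $U_Q(\pi)$ be the expected return under $Q$ when $\dagger$ pays $1$ per stage. Let $q_h^\pi(i)$ be the probability of $I_h=i$ under $(Q,\pi)$, and put
\[
 q^\pi:=\sum_{h=0}^{H-1}q_h^\pi,\qquad
 \bar q^\pi:=\sum_{h=0}^{H-1}\Bigl(1-\frac hH\Bigr)q_h^\pi=\frac1H\sum_{l=1}^H\sum_{h<l}q_h^\pi .
\]
A distribution $\nu$ on $\Pi$ written in place of $\pi$ denotes the average over $\pi\sim\nu$.

If the flow equations had no boundary term at stage $H$, the vectors $q^\pi$ would span at most $D$ dimensions. The next lemma shows that the weights $1-h/H$ compensate for this boundary term without any loss in the constant.

\begin{lemma}[Decoupling]
\label{lem:decouple}
Fix a subkernel. For $m=1,\dots,n$, let $\pi_m\in\Pi$, $X_m\in[0,\infty)^\cI$ and $\lambda_m>0$, with $\sum_m\lambda_m=1$. Put $\bar X:=\sum_m\lambda_mX_m$, $x_m:=\ip{\bar q^{\pi_m}}{X_m}$ and $y_m:=\ip{q^{\pi_m}}{\bar X}$. Then, with $0/0:=0$,
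\[
 \sum_m\lambda_m\frac{x_m}{y_m}\le D .
\]
\end{lemma}

\begin{proof}
For $w\in\mathbb C$, define vectors $f_m(w)$ and an $n\times n$ matrix $T(w)$ by
\[
 f_m(w):=\sum_{h=0}^{H-1}w^{H-h}q_h^{\pi_m},\qquad
 T(w)_{mm'}:=\frac{\lambda_{m'}}{y_m}\sum_{i}f_m(w)(i)X_{m'}(i).
\]
If $y_m=0$, then $x_m=0$ and we take row $m$ to be zero. We have $\tr T'(1)=H\sum_m\lambda_mx_m/y_m$. For $|w|\le1$, the absolute row sums of $T(w)$ are at most one. Hence
\[
 F(z,w):=\det(\mathrm{Id}-zT(w))\ne0\qquad\text{for }|z|<1,\ |w|\le1 .
\]

We first show that $F$ has degree at most $HD$ in $w$. Define $\Phi_w:\mathbb C^\cI\to\mathbb C^{\mathcal S}$ by
\[
 (\Phi_wf)(s):=\sum_af(s,a)-w^{-1}\sum_if(i)Q_i(s).
\]
The flow equations $\sum_aq_h^\pi(s,a)=\sum_iq_{h-1}^\pi(i)Q_i(s)$ telescope, because $Q$ does not depend on $h$. They give
\[
 (\Phi_wf_m(w))(s)=-\sum_iq_{H-1}^{\pi_m}(i)Q_i(s),\qquad\text{so}\qquad\|\Phi_wf_m(w)\|_1\le1 .
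\]
Fix an action $a_0$ and let $|w|\ge2$. On vectors supported on $\mathcal S\times\{a_0\}$, the map $\Phi_w$ is the identity minus an operator of $\ell_1$-norm at most $\frac12$. It thus has an inverse of norm at most $2$ there. Consequently $\dim\ker\Phi_w=SA+1-S=D$, and each $f_m(w)$ is within distance $2$ of this kernel. As $|w|\to\infty$ with everything else fixed, $T(w)$ is therefore a bounded matrix plus a matrix of rank at most $D$ with entries $O(|w|^H)$. Expand the determinant multilinearly in its rows. Terms that take more than $D$ rows from the low-rank matrix vanish, so $F(z,w)=O(|w|^{HD})$. This proves the degree bound.

Now fix $|z|<1$. The polynomial $F(z,\cdot)$ has at most $HD$ zeros $w_j$, all with $|w_j|>1$, and each satisfies $\operatorname{Re}(1-w_j)^{-1}\le\frac12$. Since $\partial_wF(z,1)/F(z,1)=\sum_j(1-w_j)^{-1}$, the holomorphic function
\[
 \Psi(z):=\frac{HD}2-\frac{\partial_wF(z,1)}{F(z,1)}
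 =\frac{HD}{2}+z\tr\bigl[(\mathrm{Id}-zT(1))^{-1}T'(1)\bigr]
\]
has nonnegative real part on the unit disk. Carath\'eodory's lemma \cite{duren} states that any such function obeys $|\Psi'(0)|\le2\operatorname{Re}\Psi(0)$. Thus $\tr T'(1)\le HD$.
\end{proof}

\begin{lemma}[Exploration mixture]
\label{lem:design}
For every subkernel $Q$, function $v:\Pi\to\mathbb R$ and $u>0$, there is a distribution $\nu$ on $\Pi$ such that, for all $\pi\in\Pi$ and $X\in[0,\infty)^\cI$,
\[
 v(\pi)+H\varphi(\ip{\bar q^\pi}{X})\le v(\nu)+H\psi(u)+\frac{HD}{u}\ip{q^\nu}{X}.
\]
\end{lemma}

\begin{proof}
Each pair $(\pi,X)$ imposes a closed affine constraint on $\nu$. By compactness, it suffices to satisfy finitely many constraints $(\pi_m,X_m)$. By the minimax theorem, it then suffices to satisfy any given convex combination of them. Let its nonzero weights be $\lambda_m$, and use the notation of Lemma~\ref{lem:decouple}. Take $\nu$ to be a point mass at a maximizer of $v(\pi)+(HD/u)\ip{q^\pi}{\bar X}$. The maximum $W$ is at least $v(\pi_m)+HDy_m/u$ for each $m$. Therefore
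\begin{align*}
 \sum_m\lambda_m\bigl[v(\pi_m)+H\varphi(x_m)\bigr]-W
 &\le H\sum_m\lambda_m\Bigl[\varphi(x_m)-\frac{Dy_m}{u}\Bigr]\\
 &\le H\sum_m\lambda_m\psi\Bigl(\frac{ux_m}{Dy_m}\Bigr)\le H\psi(u).
\end{align*}
The last step uses Jensen's inequality, Lemma~\ref{lem:decouple} and the monotonicity of $\psi$.
\end{proof}

\subsubsection{The tail law}

Both algorithms draw $\pi_k$ from a mixture $\nu_k$ determined by the past. Fix a prior and write $\bP=\bP_{\mu,\Alg}$. Let $\bP_*$ be $\bP$ conditioned on the upper $(1-\alpha)$-tail of $R_K$, splitting an atom if necessary. Then $\bP_*\le e^\Lambda\bP$ and $\CVaR_\alpha(R_K)=\bE_*R_K$. By Jensen's inequality,
\begin{equation}
 \bE_*Z\le\log\bE_*e^Z\le\Lambda+\log\bE e^Z .
 \label{eq:tail}
\end{equation}
Every exponential moment bound below is uniform over MDPs, so it also holds under $\bP$.

Given the MDP and the past, the $k$th term of $R_K$ lies in $[0,H]$ and has mean $\bar R_k:=V_P^*-V_P^{\nu_k}$. Hoeffding's lemma gives $\bE\exp(\lambda(R_K-\sum_k\bar R_k))\le\exp(\lambda^2H^2K/8)$. Applying \eqref{eq:tail} and optimizing over $\lambda>0$ yields
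\begin{equation}
 \CVaR_\alpha(R_K)\le\bE_*\sum_k\bar R_k+H\sqrt{K\Lambda/2}.
 \label{eq:mean}
\end{equation}

\subsection{Upper bound for deep tails}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Put $N:=2SHK$, $\ell:=\log N>2$, $\beta:=\eta/\ell$ and $\theta:=1-4\eta$, and fix $u>0$. Let $\cG$ be the set of distributions on $\mathcal S$ whose entries are positive multiples of $1/N$. Then $|\cG|\le N^S$.

\paragraph*{Step 1: The algorithm}
Each $i\in\cI$ carries a distribution $\omega_{k,i}$ on $\cG$, initially uniform. Define
\[
 Q_{k,i}(s):=\bigl(\bE_{g\sim\omega_{k,i}}\,g(s)^\beta\bigr)^{1/\beta},\qquad
 X_{k,i}(g):=\kappa_{k,i}+\sum_sQ_{k,i}(s)\log\frac{Q_{k,i}(s)}{g(s)} .
\]
By the power-mean inequality, $Q_k$ is a subkernel, and $\kappa_k$ denotes its missing mass. Obtain $\nu_k$ from Lemma~\ref{lem:design} with $Q=Q_k$ and $v=U_{Q_k}$. Write $q^{(k)}$ for $q^{\nu_k}$ under $Q_k$. After the episode, update
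\begin{equation}
 \omega_{k+1,i}(g):=\frac{\omega_{k,i}(g)}{Z_{k,i}}
 \Bigl[e^{\theta q^{(k)}(i)X_{k,i}(g)}\prod_{h<H:\,I_{k,h}=i}g(S_{k,h+1})\Bigr]^{\beta/(2H)},
 \label{eq:update}
\end{equation}
where $Z_{k,i}$ normalizes.

\paragraph*{Step 2: The normalizer}
Drop the indices $k,i$, and let $t_s:=\log(g(s)/Q(s))\in[-\ell,\ell]$. Then $X(g)=\sum_sQ(s)(e^{t_s}-1-t_s)\ge0$, and $X(g)\le\kappa+(1-\kappa)\ell\le\ell$. Since $\bE_\omega e^{\beta t_s}=1$,
\[
 \bE_\omega X-\kappa=\frac1\beta\,\bE_\omega\sum_sQ(s)(e^{\beta t_s}-1-\beta t_s)
 \le\beta\,\bE_\omega\sum_sQ(s)t_s^2\le2\eta\,\bE_\omega X .
\]
The last step uses $t^2\le(2+|t|)(e^t-1-t)$ and $\beta(2+\ell)\le2\eta$. As $0\le\beta\theta X\le\eta$,
\[
 \frac1\beta\log\bE_\omega e^{\beta\theta X}\le\theta(1+\eta)\bE_\omega X
 \le\frac{\theta(1+\eta)}{1-2\eta}\kappa\le(1-\eta)\kappa .
\]
In \eqref{eq:update}, the function $e^{\beta\theta X}$ has exponent $q^{(k)}(i)/(2H)\le\frac12$. Each of the at most $H$ functions $g(S_{k,h+1})^\beta$ has exponent $1/(2H)$. These exponents sum to at most one, so H\"older's inequality gives
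\begin{equation}
 Z_{k,i}^{2H/\beta}\le e^{(1-\eta)q^{(k)}(i)\kappa_{k,i}}\prod_{h<H:\,I_{k,h}=i}Q_{k,i}(S_{k,h+1}).
 \label{eq:holder}
\end{equation}

\paragraph*{Step 3: Divergence budget}
Choose $P'_i\in\cG$ with $P'_i\ge(1-\frac1{2HK})P_i$. This is possible because the integers $\lfloor(N-S)P_i(s)\rfloor+1$ sum to at most $N$. Every transcript is at most twice as likely under $P$ as under $P'$, and $|V_P^\pi-V_{P'}^\pi|\le H/(2K)$ for all $\pi$. Let $X_k$ be the vector with entries $X_{k,i}(P_i')$, and put
\[
 y_k:=\ip{q^{(k)}}{X_k},\qquad z_k:=\ip{q^{(k)}}{\kappa_k},\qquad
 W_k:=\prod_i\omega_{k,i}(P'_i)^{-2H/\beta}\ge1 .
\]
By \eqref{eq:update} and \eqref{eq:holder},
\[
 \frac{W_{k+1}}{W_k}\le e^{(1-\eta)z_k-\theta y_k}\prod_{h=0}^{H-1}
 \frac{Q_{k,I_{k,h}}(S_{k,h+1})}{P'_{I_{k,h}}(S_{k,h+1})}.
\]
Under $P'$, the conditional mean of the product is the probability of avoiding $\dagger$ under $(Q_k,\nu_k)$. This equals $1-z_k\le e^{-z_k}$. Hence $W_k\exp\sum_{j<k}(\theta y_j+\eta z_j)$ is a supermartingale under $P'$, and under $P$ we get $\bE\exp\sum_k(\theta y_k+\eta z_k)\le2W_1$. Moreover,
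\[
 \log(2W_1)\le\log2+2H(SA+1)S\ell^2/\eta\le3HS^2A\ell^2/\eta .
\]
Thus \eqref{eq:tail} gives
\begin{equation}
 \bE_*\sum_k(\theta y_k+\eta z_k)\le\Lambda'.
 \label{eq:budget}
\end{equation}

\paragraph*{Step 4: Regret}
Compare $Q_k$ with the subkernel $P''$ whose rows are $(1-\kappa_{k,i})P_i'$. On $\mathcal S\cup\{\dagger\}$ we have $\KL(Q_{k,i}\Vert P_i'')\le X_k(i)$, because $-(1-\kappa)\log(1-\kappa)\le\kappa$. By the chain rule and Lemma~\ref{lem:phi}(ii), the mean rewards of $\pi$ at stage $l$ in the two models differ by at most $\varphi(\sum_{h<l}\ip{q_h^\pi}{X_k})$. By concavity, the expected returns differ by at most $H\varphi(\ip{\bar q^\pi}{X_k})$. This holds whether $\dagger$ pays $1$ or $0$.

The expected return under $P''$ is at least $V_{P'}^\pi$ in the first case and at most $V_{P'}^\pi$ in the second. Under $Q_k$, the two cases differ by at most $H\ip{q^\pi}{\kappa_k}$. Therefore
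\begin{align*}
 V_{P'}^\pi&\le U_{Q_k}(\pi)+H\varphi(\ip{\bar q^\pi}{X_k}),\\
 U_{Q_k}(\pi)&\le V_{P'}^\pi+H\sqrt{\ip{q^\pi}{X_k}/2}+H\ip{q^\pi}{\kappa_k}.
\end{align*}
Apply the first inequality to an optimal policy of $P'$, then Lemma~\ref{lem:design}, then the second inequality averaged over $\nu_k$. This gives
\[
 \bar R_k\le H\psi(u)+\frac{HD}uy_k+H\sqrt{y_k/2}+Hz_k+\frac HK .
\]
By \eqref{eq:mean}, \eqref{eq:budget} and Jensen's inequality,
\[
 \CVaR_\alpha(R_K)\le HK\Bigl[\psi(u)+\frac{D\Lambda'}{u\theta K}\Bigr]
 +H\sqrt{\frac{K\Lambda'}{2\theta}}+H\sqrt{\frac{K\Lambda}2}+H+\frac{H\Lambda'}\eta .
\]
Since $\theta\ge\frac12$ and $\Lambda'\ge12$, the three middle terms sum to at most $2H\sqrt{K\Lambda'}$. Take the infimum over $u$ using \eqref{eq:dual}.
\end{proof}

\subsection{Upper bound for moderate tails}

\begin{proof}[Proof of Theorem~\ref{thm:moderate}]
In this proof, set
\[
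 L:=3\log\frac{SAH}\eta,\quad u_0:=L\sqrt{\frac{SA}{\eta K}},\quad
 \beta:=\frac\eta{3H},\quad n_0:=\frac\Gamma{\beta^2},\quad
 m_j:=\lceil2Sn_0(1+\eta)^j\rceil\quad(j\ge0),
\]
\[
 \tau(m):=\min\bigl\{1,(mu_0^2/\eta)^{1/4}\bigr\},\qquad
 b(m):=\min\Bigl\{1,\frac{L\tau(m)}{u_0m}\Bigr\}.
\]
Let $u_1$ be the least positive multiple of $u_0$ that is at least $\sqrt{\Lambda/K}$. We may assume $u_1\le1$, since otherwise the claimed bound exceeds $HK$.

\paragraph*{Step 1: The algorithm}
Generate the transitions out of each $i\in\cI$ by reading from its own i.i.d.\ sequence with law $P_i$. Cut that sequence into consecutive blocks of lengths $m_0,m_1,\dots$. In episode $k$, index $i$ uses its last block completed before the episode. Let this block have length $m$ and empirical law $\hat P$. Set
\[
 Q_{k,i}(s):=\hat P(s)\1\{m\hat P(s)\ge n_0\},\qquad b_k(i):=b(m),\qquad\zeta_k(i):=m_0/m .
\]
If no block is complete, set $Q_{k,i}:=0$, $b_k(i):=0$ and $\zeta_k(i):=1$. In both cases $\kappa_k\le\zeta_k\le1$. Obtain $\nu_k$ from Lemma~\ref{lem:design} with $Q=Q_k$, $v(\pi)=U_{Q_k}(\pi)+H\ip{q^\pi}{b_k}$ and $u=u_2:=\sqrt{8D(\Lambda+1)/K}$. Again write $q^{(k)}$ for $q^{\nu_k}$ under $Q_k$.

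An index is visited at most $m_{j+1}-1+H\le(1+2\eta)m_j$ times while it uses block $j$, and at most $2m_0$ times while it uses none. Only blocks with $m_j\le HK$ matter, and all sums over blocks are restricted to these. Their number per index is at most $HK$, and is also $O(\eta^{-1}\log(HK))$. Furthermore,
\begin{equation}
 \sum_j\tau(m_j)\lesssim L/\eta .
 \label{eq:tau}
\end{equation}
Indeed, the terms with $\tau<1$ are dominated by a geometric series with sum $O(1/\eta)$. The number of other terms is $O(\eta^{-1}\log(HKu_0^2/\eta))$, and $HKu_0^2/\eta=HSAL^2/\eta^2$.

\paragraph*{Step 2: A coarse good event}
Let $\cE$ be the event that every block of every index $i$ satisfies
\[
 |\hat P(s)-P_i(s)|\le\beta P_i(s)+\frac\Gamma{\beta m}\quad\text{for all }s,
 \qquad m\KL(\hat P\Vert P_i)\le2S\Gamma .
\]
Bernstein's inequality and the method-of-types bound $\bP(m\KL(\hat P\Vert P_i)>t)\le(m+1)^Se^{-t}$ give
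\[
 \bP(\cE^c)\le(SA+1)HK(2S+1)e^{-\Gamma}\le e^{-\Lambda}/K .
\]
So $\cE^c$ contributes at most $H$ to \eqref{eq:mean}.

Call a transition $(i,s)$ \emph{kept} if $Q_{k,i}(s)>0$. On $\cE$, a kept transition has $|\hat P(s)-P_i(s)|\le\beta(P_i(s)+\hat P(s))$, so these two probabilities agree within a factor $\frac{1+\beta}{1-\beta}\le e^{\eta/H}$. Hence any path of kept transitions has the same probability under $Q_k$ and $P$ within a factor $e^\eta$. A transition discarded from a block has $P_i(s)\le2n_0/m$ on $\cE$. The transitions out of $i$ that are not kept thus have total $P_i$-probability at most $\zeta_k(i)$.

\paragraph*{Step 3: Divergence budget}
Fix an optimal $\pi^*\in\Pi$. For each $u\in\{u_0,2u_0,\dots\}$, consider the test functions
\[
 g_h^{u,l}(s):=\log\bE_P^{\pi^*}\bigl[e^{u(1-r(I_l))}\,\big|\,S_h=s\bigr]\quad(1\le h\le l\le H),
 \qquad\frac uHV_h^*\quad(1\le h\le H).
\]
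For each $u$ there are at most $2H^2$ of them. They take values in $[0,u]$ and depend only on the MDP and $u$. Define the \emph{excess} of a block of index $i$ by
\[
 X:=\sup_{u,g}\bigl(\hat Pg-\log P_ie^g-u\,b(m)\bigr)_+\le\KL(\hat P\Vert P_i),
\]
where the inequality is the variational formula for KL divergence. On $\cE$, $X\le\beta^2\le\eta^2/H$. We claim that
\begin{equation}
 \bP(mX>t)\le4H^2\tau(m)e^{-L}e^{-(1-\eta)t}\qquad(t\ge0).
 \label{eq:excess}
\end{equation}
If $b(m)=1$, then $X=0$. Otherwise write $\tau=\tau(m)$ and fix a test function with $u=nu_0$. Since $\exp(m(\hat Pg-\log P_ie^g))$ has mean one, this function makes $mX>t$ with probability at most $e^{-t-nL\tau}$. If $\tau=1$, a union bound proves \eqref{eq:excess}.

If $\tau<1$, note that the same event implies $(\hat P-P_i)g>ub(m)$. By Hoeffding's inequality, its probability is also at most $e^{-2mb(m)^2}=e^{-2L^2/(\eta\tau^2)}$. The geometric mean of the two bounds with weights $1-\eta$ and $\eta$ is $e^{-(1-\eta)(t+nL\tau)}e^{-2L^2/\tau^2}$. Now $\sum_{n\ge1}e^{-(1-\eta)nL\tau}\le1/\tau$ and $e^{-2L^2/\tau^2}\le\tau^2e^{-L}$, which proves \eqref{eq:excess}.

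Integrating \eqref{eq:excess} gives $\bE e^{(1-2\eta)mX}\le1+4H^2\tau(m)e^{-L}/\eta$. The blocks are independent given the MDP. By \eqref{eq:tau},
\[
 \log\bE\exp\Bigl((1-2\eta)\sum_{\rm blocks}mX\Bigr)\lesssim\frac{SAH^2Le^{-L}}{\eta^2}\lesssim1 .
\]
Hence \eqref{eq:tail} yields
\begin{equation}
 \bE_*\sum_{\rm blocks}mX\le\frac{\Lambda+O(1)}{1-2\eta}.
 \label{eq:blocks}
\end{equation}
Let $X_k(i)$ be the excess of the block that $i$ uses in episode $k$, or zero if there is none.

\paragraph*{Step 4: The optimal value}
Fix $k,u,l$ and abbreviate $g_h=g_h^{u,l}$, with $g_h(\dagger):=0$. Let $p_l$ and $p_l'$ be the mean rewards of $\pi^*$ at stage $l$ under $Q_k$ and $P$, respectively, with $\dagger$ paying $1$. By convexity and \eqref{eq:dual},
\[
 g_0:=\log\bE_P^{\pi^*}e^{u(1-r(I_l))}\le u\bigl(1-p'_l+\psi(u)\bigr).
\]
Along $\pi^*$, the value of $g_h$ at stage $h<l$ is $\log P_{I_h}e^{g_{h+1}}$ until $\dagger$ is reached. Also $Q_{k,i}g\le\hat Pg$ for $g\ge0$. Telescoping under $(Q_k,\pi^*)$ gives
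\[
 u(1-p_l)-g_0=\sum_{h<l}\sum_iq_h^{\pi^*}(i)\bigl[Q_{k,i}g_{h+1}-\log P_ie^{g_{h+1}}\bigr]
 \le\sum_{h<l}\ip{q_h^{\pi^*}}{X_k+ub_k}.
\]
Summing over $l$, we obtain $V_P^*\le v(\pi^*)+H\psi(u)+(H/u)\ip{\bar q^{\pi^*}}{X_k}$. Rounding any positive number up to a multiple of $u_0$ increases $\psi$ by at most $u_0/8$. So \eqref{eq:dual} and Lemma~\ref{lem:design} give
\begin{equation}
 V_P^*\le U_{Q_k}(\nu_k)+H\ip{q^{(k)}}{b_k}+\frac{H(u_0+u_2)}8+\frac{HD}{u_2}\ip{q^{(k)}}{X_k}.
 \label{eq:optimism}
\end{equation}

\paragraph*{Step 5: The played policy}
Work on $\cE$ and fix $\pi\in\Pi$. Let
\[
 \Delta:=\sum_{h=1}^H\bigl[V_h^*(S_h)-r(I_h)-P_{I_h}V_{h+1}^*\bigr],
\]
where $V_{H+1}^*=0$ and stages spent in $\dagger$ contribute zero. Every term lies in $[0,H]$. Splitting trajectories at their first transition that is not kept, Step 2 gives
\[
 V_P^*-V_P^\pi=\bE_P^\pi\Delta\le e^\eta\bigl(\bE_{Q_k}^\pi\Delta+H^2\ip{q^\pi}{\zeta_k}\bigr).
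\]
The expected reward collected in $\dagger$ is at most $H\ip{q^\pi}{\zeta_k}$. Regrouping the terms of $\Delta$ therefore gives
\[
 \bE_{Q_k}^\pi\Delta\le V_P^*-U_{Q_k}(\pi)+H\ip{q^\pi}{\zeta_k}+\sum_{h<H}\ip{q_h^\pi}{(Q_k-P)V_{h+1}^*}.
\]
The test function $g=u_1V_{h+1}^*/H$ lies in $[0,1]$, so $\log P_ie^g\le P_ig+\Var_{P_i}g$. By the definition of the excess,
\[
 (Q_{k,i}-P_i)V_{h+1}^*\le\frac H{u_1}X_k(i)+Hb_k(i)+\frac{u_1}H\Var_{P_i}V_{h+1}^* .
\]
Since $H\ge V_h^*(S_h)\ge P_{I_h}V_{h+1}^*\ge0$,
\[
 \bE_P^\pi\sum_{h<H}\Var_{P_{I_h}}V_{h+1}^*
 \le\bE_P^\pi\sum_{h=1}^H\bigl[V_h^*(S_h)^2-(P_{I_h}V_{h+1}^*)^2\bigr]\le2HV_P^*\le2H^2 .
\]
Under $Q_k$, the expected sum of these variances is at most $2e^\eta H^2$ by Step 2. Average over $\nu_k$ and insert \eqref{eq:optimism}. On $\cE$ this gives
\begin{equation}
 e^{-\eta}\bar R_k\le\frac{Hu_2}8+3Hu_1+\Bigl(\frac{HD}{u_2}+\frac H{u_1}\Bigr)\ip{q^{(k)}}{X_k}
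 +2H\ip{q^{(k)}}{b_k}+2H^2\ip{q^{(k)}}{\zeta_k}.
 \label{eq:episode}
\end{equation}

\paragraph*{Step 6: Summation}
Let $\xi_k\in[0,\bar\xi]^\cI$ be determined by the MDP and the past. Put $Y_k:=\sum_{h<H}\xi_k(I_{k,h})$, and let $\bar Y_k$ be its conditional mean. For $\lambda=\eta/(H\bar\xi)$, the conditional mean of $e^{-\lambda Y_k}$ is at most $e^{-(1-\eta)\lambda\bar Y_k}$. On $\cE$ we have $\ip{q^{(k)}}{\xi_k}\le e^\eta\bar Y_k$. Applying \eqref{eq:tail} to $\lambda\sum_k((1-\eta)\bar Y_k-Y_k)$ gives
\[
 \bE_*\Bigl[\1_\cE\sum_k\ip{q^{(k)}}{\xi_k}\Bigr]\le\frac{e^\eta}{1-\eta}
 \Bigl(\bE_*\sum_kY_k+\frac{H\bar\xi\Lambda}\eta\Bigr).
\]
Take $\xi_k$ to be $\min\{X_k,\eta^2/H\}$, $b_k$ and $\zeta_k$ in turn. The visit counts of Step 1, together with \eqref{eq:blocks} and \eqref{eq:tau}, yield
\begin{align*}
 \bE_*\Bigl[\1_\cE\sum_k\ip{q^{(k)}}{X_k}\Bigr]&\le(1+O(\eta))\Lambda+O(1),\\
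 \bE_*\Bigl[\1_\cE\sum_k\ip{q^{(k)}}{b_k}\Bigr]&\lesssim\frac{SAL^2}{\eta u_0}+\frac{H\Lambda}\eta=Ku_0+\frac{H\Lambda}\eta,\\
 \bE_*\Bigl[\1_\cE\sum_k\ip{q^{(k)}}{\zeta_k}\Bigr]&\lesssim\frac{SAm_0\log(HK)+H\Lambda}{\eta}\lesssim\frac{H^2S^2A\,\Gamma\log(HK)}{\eta^3}.
\end{align*}
Sum \eqref{eq:episode} and use \eqref{eq:mean}. The terms containing $u_2$ contribute $(1+O(\eta))H\sqrt{DK\Lambda/2}+O(H\sqrt{DK})$. Those containing $u_1$ contribute $O(H\sqrt{K\Lambda}+HKu_0+H/u_0)$. Finally, both $\sqrt{DK}$ and $1/u_0$ are at most $Ku_0=L\sqrt{SAK/\eta}$.
\end{proof}

\subsection{Lower bound}

\subsubsection{Hard MDP family}

We may assume that $H>d$ and $x_0:=D_0(\sigma\Lambda-\log2)/K>0$. Let $(p,p')$ attain $\varphi(x_0)$ in \eqref{eq:phi}. The states are the nodes $0,\dots,S-3$, which pay $p$, and absorbing states $\mathsf G$ and $\mathsf B$, which pay $1$ and $0$. Episodes begin at node $0$. Action $a\in\{1,\dots,A\}$ at node $n$ leads to node $nA+a$ if that node exists. Otherwise $(n,a)$ is an \emph{exit}.

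Each node other than $0$ is entered by exactly one pair, so there are $(S-2)A-(S-3)=D_0$ exits. A node occupied at stage $d+1$ would have label at least $(A^d-1)/(A-1)\ge S-2$. Hence each episode takes exactly one exit $j$, at a stage $d_j\le d$.

In the reference MDP $M_0$, every exit leads to $\mathsf G$ with probability $p$ and otherwise to $\mathsf B$. The MDP $M_j$ replaces $p$ by $p'$ at exit $j$. In $M_j$, the expected return is $pH+(H-d_j)(p'-p)$ through exit $j$, and $pH$ through any other exit. Let $N_j$ be the sum over $k$ of the probability that the policy $\pi_k$ takes exit $j$. Then $\sum_jN_j=K$ and, in $M_j$,
\begin{equation}
 R_K=(H-d_j)\,\varphi(x_0)\,(K-N_j).
 \label{eq:identity}
\end{equation}

\subsubsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an algorithm and draw an exit $J$ uniformly. Let $\overline P$ and $\overline Q$ be the joint laws of $J$ and the transcript, including the policies, when the algorithm runs on $M_J$ and on $M_0$, respectively.

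\paragraph*{Step 1: A likely event under the reference}
Let $E:=\{N_J\le K/\sqrt{D_0}\}$. On any transcript, at most $\sqrt{D_0}$ exits violate this inequality. Under $\overline Q$ the transcript is independent of $J$, so $\overline Q(E)\ge\sigma$.

\paragraph*{Step 2: Change of measure}
The chain rule gives
\[
 \KL(\overline Q\Vert\overline P)=\frac{\kl(p\Vert p')}{D_0}\sum_j\bE_{M_0}N_j\le\frac{Kx_0}{D_0}=\sigma\Lambda-\log2 .
\]
By data processing, the left side is at least $\overline Q(E)\log(1/\overline P(E))-\log2$. Hence $\overline P(E)\ge e^{-\Lambda}$.

\paragraph*{Step 3: CVaR}
By \eqref{eq:identity}, $R_K\ge r_0:=\sigma(H-d)K\varphi(x_0)$ on $E$. The objective in \eqref{eq:cvar} is thus at least $t+(r_0-t)_+\ge r_0$ for every $t$. The prior does not depend on the algorithm, so $\Reg\ge r_0$.
\end{proof}

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
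Write $n:=SAH$ and $x:=D\Lambda/K$. Concavity gives $\varphi(\lambda x)\ge\lambda\varphi(x)$ for $0\le\lambda\le1$, and the reverse inequality for $\lambda\ge1$.

\paragraph*{Part (a)}
Fix $\eta\in(0,1/8]$. Here $o(1)$ refers to $C\to\infty$ with $\eta$ fixed, uniformly over the permitted parameters, and $O_\eta$ hides constants depending on $\eta$. We have $D_0\ge(1-2/S)D$, $d/H\le1/C$, $\sigma=1-o(1)$ and $\Lambda\ge C$. So Theorem~\ref{thm:lower} gives $\Reg\ge(1-o(1))HK\varphi(x)$.

For the upper bound, put $\Lambda_0:=3\eta^{-2}HS^2A\log^2(2SHK)$. Suppose first that $\Lambda\ge\Lambda_0$, so that $\Lambda'\le(1+\eta)\Lambda$. If $x\ge\log(1/\eta)$, then $\Reg\le HK\le HK\varphi(x)/(1-\eta)$. Otherwise $x+\sqrt x=O_\eta(\varphi(x))$ by Lemma~\ref{lem:phi}(i), and Theorem~\ref{thm:deep} gives
\[
 \frac{\Reg}{HK}\le\frac{1+\eta}{1-4\eta}\varphi(x)+2\sqrt{\frac{2x}D}+\frac{2x}{\eta D}
 \le(1+O(\eta)+o(1))\,\varphi(x).
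\]

Suppose next that $\Lambda<\Lambda_0$. If $K<n^8$, then $\Lambda=O_\eta(n^2\log^2n)$, which contradicts \eqref{eq:range} for large $C$. So $K\ge n^8$, and either alternative in \eqref{eq:range} gives $\Lambda\ge C\log^2n$. Now $x=O_\eta(n^3K^{-1}\log^2K)=o(1)$, so $HK\varphi(x)=(1-o(1))H\sqrt{DK\Lambda/2}$. Divide the last three terms of Theorem~\ref{thm:moderate} by $H\sqrt{DK\Lambda}$. Using $SA\le2D$, $\Gamma\lesssim\Lambda\log K$ and $\Lambda<\Lambda_0$, the ratios are
\begin{equation}
 O(D^{-1/2}),\qquad O_\eta\Bigl(\frac{\log n}{\sqrt\Lambda}\Bigr),\qquad
 O_\eta\Bigl(\frac{n^{7/2}\log^3K}{\sqrt K}\Bigr)=O_\eta\Bigl(\frac{\log^3K}{K^{1/16}}\Bigr).
 \label{eq:ratios}
\end{equation}
All three are $o(1)$. Choosing $\eta$ small and then $C$ large proves (a).

\paragraph*{Part (b)}
We have $D_0\ge SA/6$, $\sigma\ge1-2^{-1/2}$ and $\Lambda\ge\log^212>6$, so $\sigma\Lambda-\log2\gtrsim\Lambda$. Theorem~\ref{thm:lower} and $\varphi(x)\gtrsim\min\{1,\sqrt x\}$ give the lower bound.

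For the upper bound, take $\eta=1/8$. Since $\Reg\le HK$, we may assume $\Lambda\le K$. If $\Lambda\ge\Lambda_0$, or if $K<n^8$ and hence $\Lambda\ge n^3$, then $\Lambda'\lesssim\Lambda$ and Theorem~\ref{thm:deep} gives $\Reg\lesssim H\sqrt{DK\Lambda}$. Otherwise the ratios \eqref{eq:ratios} are bounded by universal constants, and Theorem~\ref{thm:moderate} gives the same conclusion.
\end{proof}

\section{Conclusion}

For large time-homogeneous episodic MDPs and small tail probabilities, the worst-case Bayesian CVaR of regret is $HK\varphi(D\Lambda/K)$ to first order, in both the linear and the square-root regime. At these risk levels, a tree with a coin at each exit is asymptotically the hardest model. The exact constant at a fixed risk level remains open, as does the question of whether the curve holds for small $K$ when $\Lambda$ is only polylogarithmic in $SAH$.

\end{document}
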